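# A Regularization–Sharpness Bound on the Test Error of Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpolating information criterion (IIC) scores an overparameterized model by the sum of a regularization term and a sharpness term. Hu and Hodgkinson computed it for $\ell^p$ linear interpolators and observed that it tracks test error. We prove that a regularization–sharpness sum bounds the logarithm of the test error of every interpolator, for every data distribution. The appropriate sharpness is the log-volume of the set of label vectors that the model fits at unit cost. For ridge regularization, the sum is the IIC up to an absolute constant. The theorem covers all norms, the nonconvex $\ell^p$ penalties, and deep ReLU networks with weight decay, with an additive constant independent of sample size, dimension and width. Error is measured by a geometric mean in general, and by mean squared error under a small-ball condition. For norms we prove a converse, and for $p\ge1$ we give log-determinant formulas valid at every model size. We also show that the existing $\ell^1$ criterion tends to $-\infty$ on pure noise. The main tool is a new volume inequality for quasi-convex bodies.

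## 1 Introduction

An information criterion is meant to tell us, from the training data alone, how well a model will predict. Classical criteria weigh the training error against the number of parameters. Neither quantity is informative for a model that interpolates its data and may be arbitrarily large.

The IIC of Hodgkinson et al. (2023a) was designed for this regime. For the minimum $\ell^2$-norm solution $\theta^*$ of $X\theta=Y$, it is

$$
\mathrm{IIC}=\underbrace{\log\|\theta^*\|_2^2}_{\text{regularization}}+\underbrace{\tfrac1n\log\det(XX^\top)-\log n}_{\text{sharpness}}. \tag{1}
$$

Hu and Hodgkinson (2026) derived analogues for $p=1$ and $p\ge2$, and proposed the tension between the two terms as a successor to the bias–variance tradeoff. Their experiments show rank correlations with test error that are often close to one.

Three questions remain. Does a score of this kind actually control test error? What replaces their formula when $p>2$ and $d>np/(p-2)$, where it is undefined? Does the tradeoff extend to neural networks? We address all three by measuring sharpness through a volume.

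**Contribution.** Our main result is the following.

> For every data distribution and every interpolator $\theta$,
> $$\log(\text{test error})\ \le\ \underbrace{2\log R(\theta)}_{\textbf{regularization}}+\underbrace{\tfrac2n\log\operatorname{vol}(K_X)}_{\textbf{sharpness}}+\text{constant},$$
> where $R$ is a norm or quasi-norm and $K_X$ is the set of label vectors that can be fitted with $R\le1$.

Specifically, we prove:

- a deterministic bound on the cross-validation error of every data set (Theorem 4.1);
- population bounds, both in expectation and uniformly over interpolators with high probability (Theorem 4.3);
- a lower bound for all learning rules, when $R$ is a norm (Theorem 4.5);
- explicit sharpness terms for $1\le p\le\infty$ and all $d\ge n$ (Proposition 4.6).

Section 2 reviews earlier work, Section 3 defines the criterion and the measures of error, and Section 4 states the results. Proofs are in the appendices.

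**Table 1.** The two terms across models. The exponent $\alpha$ is defined in Assumption 3.1 and the matrix $G_p$ in Section 4.4. Here $1/p+1/q=1$.

| Model | $\alpha$ | Regularization | Sharpness |
|---|---|---|---|
| $\ell^2$ | $1$ | $2\log\lVert\theta\rVert_2$ | $\frac1n\log\det(XX^\top)-\log n+O(1)$ |
| $\ell^p$, $1<p\le\infty$ | $1$ | $2\log\lVert\theta\rVert_p$ | $\frac1n\log\det G_p-\log n+O(\log 2q)$ |
| $\ell^1$ | $1$ | $2\log\lVert\theta\rVert_1$ | $\frac1n\log\det G_1-\log n+O(\log\log 3d)$ |
| $\ell^p$, $0<p<1$ | $p$ | $2\log\lVert\theta\rVert_p$ | $\frac2n\log\operatorname{vol}(K_X)$ |
| ReLU network of depth $D$ | $2/D$ | $D\log\lVert\theta\rVert_2^2$ | $\frac2n\log\operatorname{vol}(K_X)$ |

## 2 Background and Related Work

**Information Criteria and Test Error.** The closest earlier statement is the asymptotic PAC-Bayes bound of Hodgkinson et al. (2023b), in which the risk of a smooth model is bounded by an affine function of the IIC. No bound of that form can hold uniformly, because shrinking the labels sends (1) to $-\infty$. We therefore compare the criterion with the logarithm of the error. A different proof is also needed: an interpolating posterior lives on a null set of the prior, so its Kullback–Leibler divergence is infinite.

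Fong and Holmes (2020) showed that the log marginal likelihood is a cross-validation score summed over all training sizes. Lotfi et al. (2022) stressed that such a sum need not reflect performance at the final size. Our population bounds concern the model trained on all $n$ points.

Our criterion has the form of a normalized maximum likelihood (Shtarkov, 1987). It is also the loss volume of Hutter (2007), with the regularizer in place of the training loss. Our contribution is the theorem that this quantity bounds test error.

**Bounds for Interpolators.** Bartlett et al. (2020) characterized benign overfitting for the $\ell^2$ norm. Koehler et al. (2021) proved uniform convergence for interpolators in any norm, with a sharp constant, for Gaussian data. Kur and Bizeul (2026) and Barzilai and Shamir (2026) obtained non-Euclidean risk bounds for independent sub-Gaussian features. These results are sharper than ours where they apply, but they need those distributional assumptions and involve population quantities.

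Srebro et al. (2010) give fast rates for bounded losses, up to logarithmic factors. The small-ball method of Mendelson (2015) allows heavy tails and uses a localized population complexity. Our bound depends only on the sample and needs neither boundedness nor a noise model.

**Volume and Information.** The nearest geometric relative of our inequality is the volume bound for hereditary discrepancy (Lovász et al., 1986; Banaszczyk, 1993). It says that a symmetric convex body containing a sign vector on every set of coordinates has large volume. We allow arbitrary real entries and nonconvex bodies.

Triangular determinants relate interpolation errors to volumes in optimal recovery; see Krieg (2026, Lemma 3.2). In our setting that argument produces a single simplex and loses a factor of order $n$ in the error. Our proof instead borrows random selector bits and a ghost sample from Steinke and Zakynthinou (2020), and noise drawn from a convex body from Hardt and Talwar (2010).

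## 3 Notation and Preliminaries

We observe inputs $X=(x_1,\dots,x_n)$ and labels $Y=(y_1,\dots,y_n)\in\mathbb R^n$. A model consists of predictors $f_\theta$, $\theta\in\Theta$, and a regularizer $R:\Theta\to[0,\infty)$. Write $F(\theta)=(f_\theta(x_i))_{i=1}^n$, and let $\mathcal M=\{\theta:F(\theta)=Y\}$ be the set of interpolators. The input and parameter spaces are standard Borel, and $R$ and $(\theta,x)\mapsto f_\theta(x)$ are Borel. We put $[n]=\{1,\dots,n\}$ and $\log0=-\infty$.

### 3.1 Models

**Assumption 3.1.** For each $x$, $\sup_{R(\theta)\le1}|f_\theta(x)|<\infty$. There is $\alpha\in(0,1]$ such that, for all $\theta,\theta'\in\Theta$ and $a,b\in\mathbb R$, some $\theta''\in\Theta$ satisfies

$$
f_{\theta''}=af_\theta+bf_{\theta'},\qquad R(\theta'')^\alpha\le|a|^\alpha R(\theta)^\alpha+|b|^\alpha R(\theta')^\alpha .
$$

Linear models with any norm, and kernel machines, satisfy this with $\alpha=1$. The $\ell^p$ quasi-norm with $p<1$ satisfies it with $\alpha=p$.

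For a nonlinear example, take all bias-free ReLU networks of depth $D\ge2$ and arbitrary finite widths, with $R(\theta)=\|\theta\|_2^D$. Multiplying every layer by $|a|^{1/D}$, and the last layer also by the sign of $a$, multiplies the output by $a$. Running two networks in parallel adds their outputs and their squared weight norms. Hence the assumption holds with $\alpha=2/D$.

Call a nonempty compact set $K\subset\mathbb R^n$ an *$\alpha$-body* if $aK+bK\subset K$ whenever $|a|^\alpha+|b|^\alpha\le1$. Under Assumption 3.1,

$$
K_X=\overline{\{F(\theta):R(\theta)\le1\}}
$$

is an $\alpha$-body, and $R(\theta)\le B$ implies $F(\theta)\in BK_X$.

### 3.2 The Criterion

**Definition 3.2.** The *volumetric information criterion* of $\theta\in\mathcal M$ is

$$
\mathrm{VIC}(\theta)=2\log R(\theta)+\mathrm{Sh}(X),\qquad \mathrm{Sh}(X)=\tfrac2n\log\operatorname{vol}(K_X).
$$

Thus $\exp(\frac n2\mathrm{VIC})$ is the volume of the label vectors that can be fitted as cheaply as $\theta$ fits the true ones. For $\ell^2$, the set $K_X$ is an ellipsoid. The volume $\omega_n$ of the Euclidean unit ball satisfies $4\le n\omega_n^{2/n}\le2\pi e$, so

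$$
\mathrm{IIC}+\log4\ \le\ \mathrm{VIC}(\theta^*)\ \le\ \mathrm{IIC}+\log(2\pi e). \tag{2}
$$

For other $p$, the two criteria differ in one step of the derivation. The IIC approximates the density of the labels by $e^{-\|\theta^*\|_p^p/\tau}$ times a local factor computed as $\tau\to0$, and then optimizes $\tau$. If we instead normalize this exponential as a function of $Y$, the normalizing constant is $\Gamma(1+n/p)\tau^{n/p}\operatorname{vol}(K_X)$. Optimizing $\tau$ then gives $\mathrm{VIC}(\theta^*)+O_p(n^{-1}\log 2n)$, for every $d\ge n$.

### 3.3 Measures of Error

For a test point $(x,y)\sim\mathcal D$, let $\ell_\theta=(f_\theta(x)-y)^2$ and define

$$
L(\theta)=\mathbb E\,\ell_\theta,\qquad L_{-\beta}(\theta)=(\mathbb E\,\ell_\theta^{-\beta})^{-1/\beta}\quad(\beta>0).
$$

If $L_{-\beta}$ is positive for some $\beta$, it increases to the geometric mean $\exp\mathbb E\log\ell_\theta$ as $\beta\downarrow0$.

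A symmetry explains why the geometric mean appears. In a linear model, multiply each pair $(x_i,y_i)$ by an independent weight $s_i>0$ with $\mathbb E\log s_i=0$. The interpolators and their geometric-mean errors are unchanged, and the criterion moves only by $\frac2n\sum_i\log s_i$. However, $L$ is multiplied by $\mathbb Es_i^2$, which may be infinite. Bounding $L$ therefore requires an assumption on $\mathcal D$.

For a fixed data set, we use a form of the cumulative cross-validation of Fong and Holmes (2020). Put each index in $T_0$ independently with probability $1/2$. Reveal the remaining indices in a uniformly random order $i_1,i_2,\dots$, and let $T_j=T_0\cup\{i_1,\dots,i_j\}$. For an array $g(T,i)$ indexed by $i\notin T$, define

$$
\langle g\rangle=\frac2n\,\mathbb E\sum_{j=1}^{n-|T_0|}g(T_{j-1},i_j).
$$

This is a weighted average, since the sum has $n/2$ terms in expectation. If training on $T$ yields predictions $\hat Y^T\in\mathbb R^n$, set

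$$
\mathrm{CV}=\big\langle\log(\hat Y^T_i-y_i)^2\big\rangle .
$$

## 4 The Tradeoff Bounds Test Error

Throughout, let

$$
C_\alpha=\frac{15+2\log(1/\alpha)}{\alpha}.
$$

This is $15$ for every norm, and $O(D\log D)$ for networks of depth $D$.

### 4.1 Every Data Set

**Theorem 4.1.** *Let $K\subset\mathbb R^n$ be an $\alpha$-body and $Y\in K$. For each $T\subsetneq[n]$, let $\hat Y^T\in K$ agree with $Y$ on $T$. Then*

$$
\mathrm{CV}\le\tfrac2n\log\operatorname{vol}(K)+C_\alpha .
$$

*In particular, suppose Assumption 3.1 holds and $\theta\in\mathcal M$. Every rule that interpolates each subsample at cost at most $R(\theta)$ satisfies*

$$
\mathrm{CV}\le\mathrm{VIC}(\theta)+C_\alpha .
$$

The second statement covers minimum-norm interpolation with any tie-breaking, since removing data cannot increase the minimum norm. The dependence on $\alpha$ is optimal up to the logarithm: no constant below $(1/\alpha-1)\log4$ works for all $n$ (Appendix B.1).

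The proof hides a small multiple of the residual $\hat Y^T-Y$ in noise drawn uniformly from $K$. The sum lies in a slightly enlarged copy of $K$, so it carries little information about $T$. On the other hand, the residual vanishes on $T$. If it were large elsewhere, compared with the conditional entropy of the noise, individual coordinates would reveal which points were held out. These conditional entropies add up to $\log\operatorname{vol}(K)$.

The same theorem gives a bound in terms of the exact marginal likelihood.

**Corollary 4.2.** *Consider a linear model with $\operatorname{rank}X=n$ and a positive, even, log-concave prior density. Let $\pi^*$ be the continuous density of $X\theta$, and let $\mathcal F_n=-\log\pi^*(Y)$ be the free energy. The posterior means $\hat Y^T=\mathbb E[X\theta\mid (X\theta)_T=Y_T]$ satisfy*

$$
\mathrm{CV}\le\tfrac2n\mathcal F_n+17 .
$$

### 4.2 Every Distribution

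We now turn to the model trained on the whole sample.

**Theorem 4.3.** *Suppose Assumption 3.1 holds, and let the data be i.i.d. from any distribution $\mathcal D$.*

*(i) Let a measurable algorithm return $\hat\theta\in\mathcal M$ almost surely. If $\log\ell_{\hat\theta}$ and $\mathrm{Sh}(X)$ are integrable and $\log R(\hat\theta)$ has finite variance, then*

$$
\mathbb E\log\ell_{\hat\theta}\ \le\ \mathbb E\,\mathrm{VIC}(\hat\theta)+C_\alpha+2\sqrt{\operatorname{Var}\log R(\hat\theta)} .
$$

*(ii) Fix $\beta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\mathcal M$ with $R(\theta)>0$ satisfies*

$$
\log L_{-\beta}(\theta)\le\mathrm{VIC}(\theta)+C_\alpha+3+\frac{2\lambda(\theta)}{\beta n},\qquad
\lambda(\theta)=\log\frac{3(2+|\log R(\theta)|)^2}{\delta}.
$$

Part (ii) applies to whichever interpolator an optimizer finds. It remains informative for $\beta$ as small as $1/n$. Mild anti-concentration converts it into more familiar guarantees.

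**Corollary 4.4.** *In the setting of Theorem 4.3, each of (a) and (b) holds with probability at least $1-\delta$, simultaneously for all $\theta\in\mathcal M$ with $R(\theta)>0$.*

*(a) Suppose all risks are finite, and $\mathbb P(\ell_\theta\le u^2L(\theta))\le\kappa u$ for all $u>0$ and all $\theta$ with $L(\theta)>0$. Then*

$$
L(\theta)\le16\kappa^2\exp\big(\mathrm{VIC}(\theta)+C_\alpha+3+8\lambda(\theta)/n\big).
$$

*(b) Suppose the conditional density of $y$ given $x$ is at most $1/(2\sigma)$, and $n\ge16$. Then, for $0<t\le\sqrt n$,*

$$
\mathbb P(\ell_\theta>e^t\sigma^2)\le\frac2t\Big(\mathrm{VIC}(\theta)-\log\sigma^2+C_\alpha+7+\frac{2\lambda(\theta)}{\sqrt n}\Big).
$$

*Under the density condition in (b), with probability at least $1-2^{-n}$, every interpolator also has $\mathrm{VIC}(\theta)\ge\log\sigma^2$.*

For linear models, the condition in (a) holds whenever $(x,y)$ is a linear image of a vector whose coordinates are independent, centered, of unit variance, and have densities at most $m$. Unit-norm combinations of such coordinates have density at most $\sqrt2\,m$ (Rudelson and Vershynin, 2015), so $\kappa=2\sqrt2\,m$ suffices. No higher moments are needed.

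By (2), the minimum $\ell^2$-norm interpolator then satisfies

$$
L(\theta^*)\le Cm^2\,\big(2+|\log\|\theta^*\|_2|\big)^{16/n}\,e^{\mathrm{IIC}}
$$

with probability at least $1-e^{-n}$, where $C$ is absolute. The original IIC is therefore a bound on log mean squared error.

Part (b) assumes nothing about the inputs and applies to deep networks. The last assertion shows that a tradeoff is unavoidable under label noise, since the sum of the two terms has a floor.

### 4.3 Optimality of the Sharpness Term

For $g\sim N(0,I_n)$, Urysohn's inequality states that $(\operatorname{vol}(K)/\omega_n)^{1/n}\le\mathbb E\sup_{z\in K}g^\top z/\mathbb E\|g\|_2$. Since $\mathbb E\|g\|_2\ge\sqrt{2n/\pi}$,

$$
\operatorname{vol}(K)^{1/n}\le\frac6n\,\mathbb E\sup_{z\in K}g^\top z. \tag{3}
$$

So $e^{\mathrm{Sh}}$ is at most a constant times the squared empirical Gaussian complexity. It can be much smaller. If $p=2$ and $XX^\top/n$ has eigenvalues $j^{-a}$ with $a>1$, the two have orders $n^{-a}$ and $n^{-1}$.

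For norms, there is little room for further improvement. Let $K_T$ be the projection of $K_X$ onto the coordinates in $T$, with $\operatorname{vol}(K_\emptyset)=1$. The quantity

$$
\Delta(X)=\tfrac4n\,\mathbb E\log\operatorname{vol}(K_{T_0})-\mathrm{Sh}(X)
$$

is the increase in sharpness when a random half of the inputs is discarded.

**Theorem 4.5.** *Suppose Assumption 3.1 holds with $\alpha=1$ and $\operatorname{vol}(K_X)>0$. Let $B>0$ and let $Y$ be uniform on $BK_X$. Every measurable rule that computes $\hat Y^T$ from $X$, $T$ and $Y_T$, whether or not it interpolates, satisfies*

$$
\mathbb E\,\mathrm{CV}\ge2\log B+\mathrm{Sh}(X)-\Delta(X)-6 .
$$

If $\operatorname{vol}(K_T)^{1/|T|}$ is comparable to a fixed power of $|T|$, then $\Delta(X)=O(1)$. In that case, regularization plus sharpness equals the minimax cross-validation error over $BK_X$ up to an additive constant. Every interpolating rule with budget $B$ attains it.

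### 4.4 Smooth and Sparse Regularization

Let $X\in\mathbb R^{n\times d}$ have rank $n$ and nonzero columns $a_1,\dots,a_d$. Let $1\le p\le\infty$ and $1/p+1/q=1$. There is a probability vector $w$ such that

$$
G_p=X\operatorname{diag}(w)^{2/p-1}X^\top
$$

is invertible and has the following property.

- If $p>1$, then $a_j^\top G_p^{-1}a_j=nw_j^{2/q}$ for all $j$. These are the normalized Lewis weights (Lewis, 1978; Cohen and Peng, 2015).
- If $p=1$, then $a_j^\top G_1^{-1}a_j\le n$, with equality when $w_j>0$. This is a D-optimal design (Kiefer and Wolfowitz, 1960).

The next estimate follows classical volume arguments in Lewis position (Ball, 1991).

**Proposition 4.6.** *Let $R(\theta)=\|\theta\|_p$. Put $\bar q=q$ if $p>1$ and $\bar q=2\log(2d)$ if $p=1$. Then*

$$
\log4\ \le\ \mathrm{Sh}(X)-\Big(\tfrac1n\log\det G_p-\log n\Big)\ \le\ \log(36\bar q).
$$

Formula (1) thus extends to every $p\ge1$ and every model size by reweighting the features.

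Adding features enlarges $K_X$, so our sharpness never decreases with $d$. Hu and Hodgkinson found that their $\ell^1$ sharpness does decrease, and interpreted this as an advantage of sparsity. The same decrease occurs when there is nothing to learn.

**Proposition 4.7.** *Fix $n$. Let $Y$ and the columns $a_1,a_2,\dots$ be independent $N(0,I_n)$ vectors. Almost surely, the $\ell^1$ criterion of Hu and Hodgkinson (2026) is at most $-c\,d/\log d$ for all large $d$, where $c>0$ depends only on $n$.*

Every predictor has $L\ge1$ in this example, so that criterion cannot bound the log risk. By Corollary 4.4, the volumetric criterion stays above the noise floor with high probability.

## 5 Conclusion

When sharpness is measured by volume, the sum of regularization and sharpness bounds the logarithmic test error of every interpolator. One inequality covers smooth, sparse and nonconvex penalties, as well as deep networks. It justifies the IIC for ridge regularization, removes the restriction on model size for $p>2$, and identifies the correction needed for $p=1$.

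**Limitations.** The constants are large, so the results determine orders of magnitude and do not give useful numerical certificates. They concern total error and do not show that excess risk vanishes. A geometric mean is insensitive to rare large errors and is zero if predictions are exact with positive probability; Corollary 4.4 needs anti-concentration for this reason. The converse is proved only for norms and for cross-validation on a fixed design. For deep networks, $K_X$ includes all widths, and we do not know how to compute its volume efficiently.

## Appendix A. The Volume Inequality

Write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The first lemma says that a random shift is detectable if it is long compared with the reciprocal of the density. It requires no regularity of the density, which allows us to treat nonconvex bodies.

**Lemma A.1.** *Let $G$ be a random vector and $H$ a real random variable with conditional density $\phi(\cdot\mid G)$. Put $\Phi=\phi(H\mid G)$. Let $V$ be a nonzero real random variable, $\xi$ uniform on $[-1,1]$, and $b$ a fair bit, with $(G,H),V,\xi,b$ independent. Then*

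$$
\mathbb E\Big(1-\frac1{2\Phi|V|}\Big)_+\le\sqrt{32\,\mathcal I},\qquad \mathcal I=I\big(b\,;(G,H+b\xi V)\big).
$$

*Proof.* For $a>0$, let $E_a=\{(g,z):\phi(z\mid g)\ge a\}$ and define

$$
P_a=\mathbb P\big((G,H)\in E_a\big),\qquad Q_a=\mathbb P\big((G,H+\xi V)\in E_a\big),\qquad \gamma(a)=\mathbb E\Big(1-\frac1{2a|V|}\Big)_+ .
$$

Fix $G=g$ and $V=v$. Let $E$ be the section of $E_a$ at $g$, and put $m=\int_E\phi(z\mid g)\,dz$. The Lebesgue measure of $E$ is at most $m/a$.

We bound the conditional probability of $H+\xi v\in E$ in two ways. A superlevel set of a density has the greatest mass among sets of the same measure, so conditioning on $\xi$ gives the bound $m$. Conditioning on $H$ gives the bound $m/(2a|v|)$. Taking the smaller bound and integrating over the independent variables $G$ and $V$,

$$
Q_a\le P_a\,(1-\gamma(a)).
$$

Let $p_0,p_1$ be the densities of $(G,H+b\xi V)$ given $b=0,1$, with respect to a common measure. Put $u=(p_0-p_1)/(p_0+p_1)$. Then

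$$
\mathcal I=\int\frac{p_0+p_1}4\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]\ge\frac14\int\frac{(p_0-p_1)^2}{p_0+p_1},
$$

because the bracket is at least $u^2$. If $P_a>0$, the Cauchy–Schwarz inequality on $E_a$ gives

$$
\mathcal I\ge\frac{(P_a-Q_a)^2}{4(P_a+Q_a)}\ge\frac{P_a\gamma(a)^2}8 .
$$

Thus $\gamma(a)\le\sqrt{8\mathcal I/P_a}$. Since $P_a=\mathbb P(\Phi\ge a)$, the random variable $P_\Phi$ satisfies $\mathbb P(P_\Phi\le t)\le t$. Therefore

$$
\mathbb E\gamma(\Phi)\le\sqrt{8\mathcal I}\int_0^1t^{-1/2}\,dt=\sqrt{32\,\mathcal I}.
$$

As $\Phi$ and $V$ are independent, this is the claim. ∎

**Lemma A.2.** *Let $W$ be uniform on an $\alpha$-body $K\subset\mathbb R^n$ of positive volume. Fix $A\subset[n]$ with $k=n-|A|\ge1$. For each $U\subset A^c$, let $v_U\in K$ have support exactly $U$. If $U$ is a uniformly random subset of $A^c$, then*

$$
\frac1k\sum_{i\notin A}\Big(\mathbb E\big[\log|v_U(i)|\,\big|\,i\in U\big]-h(W_i\mid W_A)\Big)\le1-\log2+\frac1\alpha\Big(2+\log\frac{32n}{\alpha k}\Big).
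$$

*Proof.* The marginals of $W$ have bounded, compactly supported densities, so their entropies are finite. Let $\xi$ be uniform on $[-1,1]$, with $W,U,\xi$ independent. For $s>0$, put $Z=W+s\xi v_U$. Since $Z\in(1+s^\alpha)^{1/\alpha}K$,

$$
I(U;Z)\le I\big((U,\xi);Z\big)=h(Z)-h(W)\le\frac n\alpha\log(1+s^\alpha)\le\frac{ns^\alpha}\alpha .
$$

The bits $b_i=\mathbf 1\{i\in U\}$, $i\notin A$, are independent. Hence

$$
\sum_{i\notin A}I(b_i;Z)\le I(U;Z)\le\frac{ns^\alpha}\alpha. \tag{4}
$$

Let $V_i$ have the law of $v_U(i)$ given $i\in U$, independently of $(W,\xi)$. Let $\Phi_i$ be the conditional density of $W_i$ given $W_A$, evaluated at $W$.

We always have $Z_A=W_A$. Given $b_i=0$, we have $Z_i=W_i$. Given $b_i=1$, the pair $(Z_A,Z_i)$ has the law of $(W_A,W_i+s\xi V_i)$. Lemma A.1 and the data processing inequality give

$$
\mathbb E\Big(1-\frac1{2s\Phi_i|V_i|}\Big)_+\le\sqrt{32\,I(b_i;Z)} .
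$$

Choose $i\notin A$ uniformly, and put

$$
\Lambda=\log(2\Phi_i|V_i|),\qquad t_0=\frac1\alpha\log\frac{32n}{\alpha k}.
$$

The law of $\Lambda$ does not depend on $s$. Taking $s=e^{-t}$ and using Jensen's inequality with (4),

$$
\mathbb E(1-e^{t-\Lambda})_+\le e^{-\alpha(t-t_0)/2}.
$$

For every real $z$, we have $\int_{t_0}^\infty(1-e^{t-z})_+\,dt\ge z-t_0-1$. Integrating the last display over $t\ge t_0$ therefore yields $\mathbb E\Lambda\le t_0+1+2/\alpha$. Finally, $\mathbb E\log\Phi_i=-h(W_i\mid W_A)$ for each $i$. ∎

**Proposition A.3.** *Let $K\subset\mathbb R^n$ be an $\alpha$-body. For each $U\subset[n]$, let $v_U\in2^{1/\alpha}K$ vanish outside $U$. Then*

$$
\big\langle\log v_{T^c}(i)^2\big\rangle\le\tfrac2n\log\operatorname{vol}(K)+C_\alpha .
$$

*Proof.* Every pair $(T,i)$ with $i\notin T$ has positive weight. We may therefore assume that $v_U$ has support exactly $U$, since otherwise the left side is $-\infty$. We may also assume that $\operatorname{vol}(K)>0$. Indeed, the sets $K+\varepsilon[-1,1]^n$ are $\alpha$-bodies whose volumes decrease to $\operatorname{vol}(K)$.

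Draw $k$ uniformly from $[n]$. Then draw a uniform set $A$ of size $n-k$, a uniform $i\notin A$, and a uniform subset $U\subset A^c$ containing $i$. For $1\le r\le n$,

$$
\mathbb P(|U|=r)=\frac1n\sum_{k=1}^n\mathbb P\big(\mathrm{Bin}(k-1,\tfrac12)=r-1\big)=\frac2n\,\mathbb P\big(\mathrm{Bin}(n,\tfrac12)\ge r\big). \tag{5}
$$

The second equality follows by summing over the time of the $r$-th head in $n$ coin tosses.

The right side of (5) is also the weight that $\langle\cdot\rangle$ gives to $|T^c|=r$. Both laws are invariant under permutations of $[n]$. Hence $(U^c,i)$ has exactly the law defining $\langle\cdot\rangle$.

Apply Lemma A.2 to the vectors $2^{-1/\alpha}v_U$, and average over $k$ and $A$. The chain rule along a uniformly random ordering gives

$$
\mathbb E\,h(W_i\mid W_A)=\tfrac1nh(W)=\tfrac1n\log\operatorname{vol}(K).
$$

Also $\mathbb E\log(n/k)=\frac1n\log(n^n/n!)\le1$. It follows that

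$$
\big\langle\log v_{T^c}(i)^2\big\rangle-\tfrac2n\log\operatorname{vol}(K)\le2(1-\log2)+\frac2\alpha\Big(3+\log\frac{64}\alpha\Big)\le C_\alpha ,
$$

where the last step uses $\alpha\le1$ and $8+10\log2<15$. ∎

## Appendix B. Proofs of the Results in the Main Text

### B.1 Proof of Theorem 4.1

The vectors $v_{T^c}=\hat Y^T-Y$ vanish on $T$ and lie in $K-K\subset2^{1/\alpha}K$. Apply Proposition A.3, with $v_\emptyset=0$. For the second statement, take $K=R(\theta)K_X$. ∎

For the lower bound on the constant, let $K$ be the unit ball of $\ell^\alpha$, whose volume is $(2\Gamma(1+1/\alpha))^n/\Gamma(1+n/\alpha)$. Take $Y=0$ and $\hat Y^T=|T^c|^{-1/\alpha}\mathbf 1_{T^c}$. By (5), $\langle\log|T^c|\rangle=\log(n/2)-1+o(1)$. Stirling's formula and the bound $\Gamma(1+z)\le z^z$ for $z\ge1$ give

$$
\lim_{n\to\infty}\Big(\mathrm{CV}-\tfrac2n\log\operatorname{vol}(K)\Big)=\frac2\alpha\log\frac2\alpha-2\log\big(2\Gamma(1+1/\alpha)\big)\ge\Big(\frac1\alpha-1\Big)\log4 .
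$$

### B.2 Proof of Corollary 4.2

The density $\pi^*$ is positive and even, and it is log-concave by Prékopa's theorem. Hence

$$
K=\{z:\pi^*(z)\ge e^{-n}\pi^*(Y)\}
$$

is a $1$-body containing $Y$, and $\operatorname{vol}(K)\le e^n/\pi^*(Y)$.

An integrable log-concave function on $\mathbb R^k$ is at least $e^{-k}$ times its supremum at its barycenter (Fradelizi, 1997). The vector $\hat Y^T$ is the barycenter of $\pi^*$ on the slice $\{z:z_T=Y_T\}$, which contains $Y$. Thus $\hat Y^T\in K$, and Theorem 4.1 gives $\mathrm{CV}\le\frac2n\mathcal F_n+2+15$. ∎

### B.3 Proof of Theorem 4.3

*(i)* Draw an independent copy of the sample. Let $\theta^T$ be the output of the algorithm when the observations outside $T$ are replaced by their copies. Put $\rho_T=\max\{R(\theta^T),R(\hat\theta)\}$. With $F$ evaluated at the original inputs, the vector $(F(\theta^T)-Y)/\rho_T$ vanishes on $T$ and lies in $2^{1/\alpha}K_X$. Proposition A.3 gives

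$$
\big\langle\log(f_{\theta^T}(x_i)-y_i)^2\big\rangle\le2\langle\log\rho_T\rangle+\mathrm{Sh}(X)+C_\alpha .
$$

For $i\notin T$, the pair $(x_i,y_i)$ is independent of $\theta^T$, which has the law of $\hat\theta$. The left side therefore has expectation $\mathbb E\log\ell_{\hat\theta}$. For identically distributed $\zeta,\zeta'$,

$$
\mathbb E\max(\zeta,\zeta')=\mathbb E\zeta+\tfrac12\mathbb E|\zeta-\zeta'|\le\mathbb E\zeta+\sqrt{\operatorname{Var}\zeta}.
$$

Applying this to $\log\rho_T$ proves (i).

*(ii)* We apply Theorem 4.1 to a nearly worst interpolator of each subsample. Fix $B>0$. For $T\subset[n]$, let

$$
u_T=\sup\{\log L_{-\beta}(\theta):R(\theta)\le B,\ f_\theta(x_j)=y_j\text{ for all }j\in T\},
$$

with $\sup\emptyset=-\infty$. Clearly $u_T\ge u_{[n]}$. Also $u_T<\infty$, because $R(\theta)\le B$ implies

$$
\mathbb E\,\ell_\theta^{-\beta}\ge\mathbb E\Big(B\sup_{R(\theta')\le1}|f_{\theta'}(x)|+|y|\Big)^{-2\beta}>0 .
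$$

If $u_T>-\infty$, choose a feasible $\theta_T$ with $\log L_{-\beta}(\theta_T)\ge u_T-1$, depending only on the observations in $T$. Near-maximizers of a Borel function over the sections of a Borel set can be chosen universally measurably (Bertsekas and Shreve, 1978, Proposition 7.50). For $i\notin T$, define

$$
M(T,i)=\Big(\frac{L_{-\beta}(\theta_T)}{(f_{\theta_T}(x_i)-y_i)^2}\Big)^{\beta},
$$

and set $M(T,i)=1$ if $u_T=-\infty$.

Given the observations in $T$, this variable has mean one. So along any fixed chain $T_0\subset T_1\subset\cdots$, the product $\prod_jM(T_{j-1},i_j)$ has mean one. Its average $\bar M$ over the random chain also has mean one. By Markov's inequality, $\bar M\le1/\delta'$ with probability at least $1-\delta'$. On this event, Jensen's inequality gives

$$
\tfrac n2\langle\log M\rangle\le\log\bar M\le\log(1/\delta').
$$

Suppose $u_{[n]}>-\infty$. Then every $\theta_T$ is defined, and $Y$ and all the vectors $\hat Y^T=F(\theta_T)$ lie in $BK_X$. For these predictions, $\langle\log M\rangle\ge\beta(u_{[n]}-1-\mathrm{CV})$. Theorem 4.1 now yields

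$$
u_{[n]}\le2\log B+\mathrm{Sh}(X)+C_\alpha+1+\frac2{\beta n}\log\frac1{\delta'}. \tag{6}
$$

This is trivially true if $u_{[n]}=-\infty$.

Apply (6) with $B=e^j$ and $\delta'=\delta/(3(1+|j|)^2)$ for every $j\in\mathbb Z$. The failure probabilities sum to less than $\delta$. Given $\theta\in\mathcal M$, take $j=\lceil\log R(\theta)\rceil$. Then $2j\le2\log R(\theta)+2$ and $1+|j|\le2+|\log R(\theta)|$, which proves (ii). ∎

### B.4 Proof of Corollary 4.4

*(a)* We may assume $L(\theta)>0$. The hypothesis says that $\kappa\sqrt{\ell_\theta/L(\theta)}$ stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E\,\ell_\theta^{-1/4}\le2\sqrt\kappa\,L(\theta)^{-1/4}$, that is, $L(\theta)\le16\kappa^2L_{-1/4}(\theta)$. Apply Theorem 4.3(ii) with $\beta=1/4$.

*(b)* Put $\beta=n^{-1/2}\le1/4$, $N=\ell_\theta/\sigma^2$ and $\eta=\mathbb P(N>e^t)$. Since $\mathbb P(N\le u^2)\le u$,

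$$
\mathbb E(N^{-\beta}-1)_+\le\int_0^1(u^{-2\beta}-1)\,du\le4\beta .
$$

As $\beta t\le1$, we have $1-e^{-\beta t}\ge\beta t/2$. Therefore $\mathbb EN^{-\beta}\le1+4\beta-\eta\beta t/2$, and

$$
\log L_{-\beta}(\theta)-\log\sigma^2=-\tfrac1\beta\log\mathbb EN^{-\beta}\ge\eta t/2-4 .
$$

Combine this with Theorem 4.3(ii).

For the last assertion, condition on $X$. The density of $Y$ is at most $(2\sigma)^{-n}$. If $\operatorname{vol}(K_X)=0$, then almost surely no interpolator exists. Otherwise, $\mathrm{VIC}(\theta)<\log\sigma^2$ forces $Y\in\sigma\operatorname{vol}(K_X)^{-1/n}K_X$. This set has volume $\sigma^n$, and hence probability at most $2^{-n}$. ∎

### B.5 Proof of Theorem 4.5

By Prékopa's theorem, the conditional density $\phi$ of $y_i$ given $Y_T$ is log-concave. A log-concave density on $\mathbb R$ satisfies $h(\phi)\le1-\log\|\phi\|_\infty$ (Bobkov and Madiman, 2011). For any prediction $c$, we have $\mathbb P(|y_i-c|\le t\mid Y_T)\le2t\|\phi\|_\infty$, so

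$$
\mathbb E\big[\log|y_i-c|\,\big|\,Y_T\big]\ge-\log(2\|\phi\|_\infty)-1\ge h(\phi)-2-\log2 .
$$

Sum along the chain and use the chain rule for entropy to obtain

$$
\mathbb E\,\mathrm{CV}\ge\tfrac4n\,\mathbb E_{T_0}\big[h(Y)-h(Y_{T_0})\big]-4-2\log2 .
$$

Now $h(Y)=n\log B+\log\operatorname{vol}(K_X)$, while $h(Y_T)\le|T|\log B+\log\operatorname{vol}(K_T)$ for each fixed $T$. Since $\mathbb E|T_0|=n/2$, the right side is at least $2\log B+\mathrm{Sh}(X)-\Delta(X)-6$. ∎

### B.6 Proof of Proposition 4.6

Put $b_j=G_p^{-1/2}a_j$, $u_j=b_j/\|b_j\|_2$, $c_j=nw_j$ and $K'=G_p^{-1/2}K_X$. Then

$$
\mathrm{Sh}(X)=\tfrac1n\log\det G_p+\tfrac2n\log\operatorname{vol}(K').
$$

Whenever $w_j>0$, we have $\|b_j\|_2=\sqrt n\,w_j^{1/q}$. The definition of $G_p$ therefore gives $\sum_jc_ju_ju_j^\top=I_n$.

The box $\{\theta:|\theta_j|\le w_j^{1/p}\text{ for all }j\}$ lies in the unit ball of $\ell^p$. Hence $K'$ contains the zonotope $n^{-1/2}\sum_jc_j[-u_j,u_j]$. The volume formula for zonotopes, Hadamard's inequality and the Cauchy–Binet formula give

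$$
\Big(\frac{\sqrt n}2\Big)^n\operatorname{vol}(K')\ge\sum_{|J|=n}\Big(\prod_{j\in J}c_j\Big)|\det u_J|\ge\sum_{|J|=n}\Big(\prod_{j\in J}c_j\Big)(\det u_J)^2=1,
$$

where $u_J$ has columns $u_j$, $j\in J$. This is the lower bound.

For the upper bound, $\sup_{z\in K'}g^\top z=\|(b_j^\top g)_j\|_q$. If $q<\infty$, its expectation is at most

$$
(\mathbb E|g_1|^q)^{1/q}\Big(\sum_j\|b_j\|_2^q\Big)^{1/q}\le\sqrt{qn}.
$$

If $q=\infty$, its expectation is at most $\sqrt{2n\log(2d)}$, since $\|b_j\|_2\le\sqrt n$. By (3), $\operatorname{vol}(K')^{1/n}\le6\sqrt{\bar q/n}$. ∎

### B.7 Proof of Proposition 4.7

By general position, the minimizer $\theta^*$ is almost surely unique, with support $J$ of size $n$. Let $X_J$ denote the corresponding columns. Put $\Psi=X_J^{-1}X_{J^c}$, $\mu=X_J^{-\top}\operatorname{sign}(\theta^*_J)$ and $\psi_j=a_j^\top\mu$, so that $|\psi_j|<1$ for $j\notin J$. The criterion of Hu and Hodgkinson is

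$$
\mathrm{IIC}_1=2\log\frac{\|\theta^*\|_1}n+\frac1n\log\det(XX^\top)-\frac2n\log\big(2^{-d}(d-n)!\,V_0\big),
$$

where

$$
V_0=\frac{2^{d-n}\sqrt{\det(I+\Psi^\top\Psi)}}{(d-n)!}\prod_{j\notin J}\frac1{1-\psi_j^2}.
$$

Since $\det(XX^\top)=(\det X_J)^2\det(I+\Psi^\top\Psi)$, this simplifies to

$$
\mathrm{IIC}_1=2\log\frac{2\|\theta^*\|_1}n+\frac2n\log|\det X_J|+\frac2n\sum_{j\notin J}\log(1-\psi_j^2).
$$

Let $m_d=\max_{j\le d}\|a_j\|_2$. Almost surely, $XX^\top/d\to I_n$ and $m_d^2\le6n\log d$ for all large $d$. Hence $\|\theta^*\|_1\le\sqrt d\,\|X^+Y\|_2=O(1)$. Together with $|\det X_J|\le m_d^n$, this bounds the first two terms above by $O(\log\log d)$.

Finally, $|a_j^\top\mu|=1$ for $j\in J$, so $\|\mu\|_2\ge1/m_d$. For large $d$,

$$
-\sum_{j\notin J}\log(1-\psi_j^2)\ge\sum_{j\notin J}\psi_j^2=\|X^\top\mu\|_2^2-n\ge\frac d{2m_d^2}-n\ge\frac{d}{12n\log d}-n .
$$

The claim follows. ∎
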